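# A Conditional Computational Lower Bound for Adaptive Market Making with Soft Inventory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker controls inventory risk by shifting her quotes against her position. In the model of Xue, Du, and Xu, this shift is a linear function of the inventory, rounded to the tick grid, and online learning selects the spread. Their regret grows only as $\sqrt{T\ln N}$ for $N$ reference strategies, which suggests that the shape of the shift could be learned too. We show that, under established complexity assumptions, even its rounding cannot be learned efficiently.

We fix the spread at the maximal price move of $D$ ticks and the slope at $1/q$ ticks per share, and vary only the direction of rounding between consecutive ticks. Prices are adversarial and their range is not binding. For every fixed integer $q\ge2$, polynomially bounded inventory and sufficiently long polynomial horizons, the optimal regret is $\Theta(D\sqrt{T\ln N})$. Under the random $K$-SAT assumption, however, every polynomial-time strategy has regret $\Omega(DT)$ for infinitely many $D$. This matches the guarantee of a strategy that never learns. When $q$ may grow, hardness of factoring Blum integers already rules out regret $\mathrm{poly}(q,D)\,T^{1-\varepsilon}$ for such strategies. The proofs construct price paths on which the inventory of a reference strategy evaluates Boolean circuits.

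## 1 Introduction

A market maker earns the spread between her bid and ask quotes, and in return holds whatever position the market leaves her. The usual way to limit this position is to lower both quotes as it grows and raise them as it falls. The resulting displacement is called the *skew*. Stochastic control derives a skew from a model of prices and order arrivals (Avellaneda and Stoikov 2008). Online learning dispenses with such a model and competes with the best of a family of quoting rules on every price path (Abernethy and Kale 2013).

Xue, Du, and Xu (2025) bring the skew into the second approach. Their soft-constraint strategy has a spread $b$ and a skew $\gamma H$, where $H$ is the inventory and $\gamma H$ is rounded to a multiple of the tick size $\delta$. Their algorithms learn $b$ with regret of order $\sqrt{T\ln N}$ by simulating all $N$ reference strategies in every period. The skew is chosen in advance.

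A natural improvement would be to learn the skew as well. There are exponentially many skew curves, which a regret bound logarithmic in $N$ can absorb. It only remains to avoid the enumeration. One might expect this to be possible, since the state is a single number and its dynamics are monotone and nonexpansive.

We show that the obstacle is real, already for a very small enlargement of the reference class. We keep $b$ and $\gamma$ fixed and known. For each pair of consecutive ticks, we let a reference strategy decide whether values of $\gamma H$ between them are rounded up or down. Our main result is stated informally below, with $\nabla$ denoting the largest price move in one period.

**Theorem 1. (Informal)** *Let $b=\nabla$, $\gamma=\delta/q$ and $D=\nabla/\delta$, and let the price range be wide enough never to bind. Consider adaptive strategies that hold at most $\nabla/\gamma$ shares and compete with the $N=2^D$ rounding rules. For fixed integers $q\ge2$ and $s\ge4$, and horizon $T=D^s$:*

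1. *The optimal regret is $\Theta(\nabla\sqrt{T\ln N})$.*
2. *Under the random $K$-SAT assumption, every polynomial-time strategy has regret $\Omega(\nabla T)$ for infinitely many $D$. Following any one rule guarantees $O(\nabla T)$.*

*If $q$ and $T$ are part of the input, regret $\mathrm{poly}(q,D)\,T^{1-\varepsilon}$ in polynomial time would break both the decisional Diffie–Hellman assumption and the factoring assumption for Blum integers (see Theorems 6, 7, 9 and 10).*

### 1.1 Contributions

i) We show that a price path can program the inventory of a soft-constraint strategy. The input of the program is the rounding rule itself. Conjunctions can be evaluated for every $q\ge2$, and constant-depth threshold circuits for polynomially large $q$ (Lemmas 3–5). At $\gamma=\delta/2$, one of the values tested by Xue, Du, and Xu, the rules differ only in how they break ties.

ii) We prove conditional lower bounds for all polynomial-time strategies with polynomially bounded inventory (Theorems 9 and 10). These strategies may randomize and submit arbitrary limit and market orders. They need not be mixtures of reference strategies. We know of no earlier computational lower bound on regret in online market making.

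iii) Without any complexity assumption, we determine the optimal regret against the rounding rules up to a factor depending on $q$, for long enough horizons (Theorems 6 and 7). The factor $\sqrt{T\ln N}$ is necessary for this class.

All three results concern the enlarged class. They do not determine the optimal regret when only the spread is learned.

### 1.2 Related Literature

The trading model originates with Chakraborty and Kearns (2011) and Abernethy and Kale (2013), and the closest work is that of Xue, Du, and Xu (2025). A separate line of research lets takers with private valuations respond to posted quotes. There, Cesa-Bianchi et al. (2024) establish regret rates, and Maran, Restelli, and Stradi (2026) give efficient algorithms and lower bounds under inventory constraints. Those lower bounds do not depend on running time.

Computational obstacles are known in other learning problems with a state. Abbasi-Yadkori et al. (2013) reduce agnostic parity learning to Markov decision processes with adversarial transitions. Minasyan et al. (2021) prove that finding the best linear feedback controller for a time-varying system is NP-hard. Both use the freedom to design the transitions. In our setting the transition rule is prescribed by the market, and the adversary supplies one price per period.

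Our proofs borrow three ideas. Cryptographic hardness of learning threshold circuits goes back to Kearns and Valiant (1994). Using a learner to distinguish structured labels from random ones is the method of Daniely, Linial, and Shalev-Shwartz (2014), made explicit for agnostic learning by Kothari and Livni (2018). Our way of labeling clauses follows Daniely and Shalev-Shwartz (2016). Finally, adding a computed value to a register while preserving its unknown contents follows Ben-Or and Cleve (1992) and Buhrman et al. (2014). The new step is to carry out such computations in a single monotone inventory, driven by prices that give the learner nothing else to exploit.

## 2 The Model

### 2.1 The Trading Framework

We use the framework of Xue, Du, and Xu (2025) and measure prices in ticks, so that $\delta=1$ and $\nabla=D$. Throughout, $D$ is a multiple of 4. The integer prices $P_0,\dots,P_T$ have moves $x_t=P_t-P_{t-1}$ with $|x_t|\le D$. The regret bounds of that paper do not depend on the price ceiling $M$. We take $P_0=DT+1$ and $M=2DT+1$, so every such sequence of moves is admissible.

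At the end of period $t-1$, a strategy posts limit orders. In period $t$, its buy orders at prices at least $P_t$ and its sell orders at prices at most $P_t$ are filled at their limit prices. The others are canceled. The strategy may then trade any amount at $P_t$ with a market order. Shares are divisible and there are no fees.

Let $H_t$ be the inventory at the end of period $t$, and let $V_t$ be the cash plus $H_tP_t$. Initially $H_0=V_0=0$. No trade in period $t$ occurs at a price better than $P_t$. Hence the gain $\Delta V_t=V_t-V_{t-1}$ of every strategy satisfies

$$\Delta V_t\le H_{t-1}x_t. \tag{1}$$

### 2.2 Reference Strategies

Let $f(H)$ be the rounded value of $\gamma H$. The soft-constraint strategy selects the window $[P_t-b-f(H_t),\,P_t-f(H_t)]$. It bids for one share at every price below this window and offers one share at every price above it.

We fix $b=D$ and $\gamma=1/q$, where $q\ge2$ is an integer, and work with the centered inventory $y=H+qD/2$. *Cell* $j$ consists of the integers strictly between $jq$ and $(j+1)q$. A *rounding rule* $r$ assigns a bit $r_j$ to each cell and defines

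$$g_r(y)=\begin{cases} y/q & \text{if } q \text{ divides } y,\\ j+r_j & \text{if } y \text{ is in cell } j.\end{cases}$$

The reference strategy $S(r)$ uses $f(H)=g_r(y)-D/2$. Its window is therefore $[P_t-D/2-g_r(y_t),\,P_t+D/2-g_r(y_t)]$.

Put $\psi(v)=\operatorname{sign}(v)\max\{|v|-D/2,\,0\}$. Counting filled orders gives $y_0=qD/2$ and

$$y_t=y_{t-1}-\psi\big(x_t+g_r(y_{t-1})\big),\qquad \Delta V_t(r)=H_{t-1}(r)\,x_t-\binom{|y_t-y_{t-1}|}{2}. \tag{2}$$

The last term is the *execution loss*. It arises because the filled orders lie $0,1,2,\dots$ ticks from $P_t$.

Lemma 2 below shows that $|y_t|\le qD/2$. Only the $D$ bits with $-D/2\le j<D/2$ matter, and we set the others to zero. This leaves $N=2^D$ rules. The rule $r=0$ is exactly the strategy of Xue, Du, and Xu with these values of $b$ and $\gamma$.

### 2.3 Regret and Efficiency

An adaptive strategy $\mathcal A$ is given $q$, $D$ and $T$, and may be randomized. Its regret is

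$$reg(\mathcal A)=\max_{x_1,\dots,x_T}\Big(\max_r V_T(r)-\mathbb E\,V_T^{\mathcal A}\Big).$$

It has *inventory limit* $R$ if $|H_t^{\mathcal A}|\le R$ always. We consider limits $R\ge qD=\nabla/\gamma$. It is *efficient* if its total running time is polynomial in $q$, $D$ and $T$, with order sizes given as rational numbers.

Each computational lower bound uses one of the following assumptions. The first is due to Daniely and Shalev-Shwartz (2016). A random $K$-SAT formula has independent clauses, each a uniformly random tuple of $K$ literals on distinct variables.

**Assumption A (Random $K$-SAT).** For every positive integer $p$ there is a $K$ for which no randomized polynomial-time algorithm does both of the following on formulas with $n$ variables and $n^p$ clauses:

- accept every satisfiable formula with probability at least $3/4$;
- for a $1-o(1)$ fraction of random formulas, reject with probability at least $3/4$.

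A *threshold circuit* has literals as inputs and gates of the form $\mathbf 1\{\phi_1+\dots+\phi_p\ge\theta\}$, where $0\le\theta\le p+1$. Inputs to a gate may be repeated. The complement of this gate is $\mathbf 1\{\sum_i(1-\phi_i)\ge p+1-\theta\}$, so complementing a circuit preserves its depth and fan-in.

**Assumption B (Pseudorandom functions in $\mathsf{TC}^0$).** There are distributions on functions $F:\{0,1\}^\nu\to\{0,1\}$, each function having a threshold circuit of constant depth and size $\mathrm{poly}(\nu)$, that no polynomial-time oracle algorithm distinguishes from uniformly random functions with non-negligible advantage.

Naor and Reingold (2004) prove Assumption B from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

## 3 The Inventories of Reference Strategies

This section shows that all rounding rules hold nearly the same inventory, and then that the small differences between them can carry a computation. Complete proofs of the results in Sections 3 and 4 are in the appendix.

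### 3.1 The Bounds of Inventories and Gains

**Lemma 2.** *For all rules $r,r'$, all price paths and all $t$,*

$$|y_t(r)|\le qD/2,\qquad |H_t(r)-H_t(r')|\le q,\qquad |\Delta V_t(r)-\Delta V_t(r')|\le 2qD.$$

*Moreover, $\Delta V_t(r)\ge-qD^2$ whenever $y_{t-1}(r)\ge0$.*

### 3.2 The Inventory as a Register

A *key* $k\in\{0,1\}^n$ is stored in a rounding rule by setting

$$r_{2i}=k_i,\qquad r_{2i+1}=1-k_i\qquad(1\le i\le n),$$

and setting all other bits to zero. Thus every literal of $k$ has its own cell. Write $g$ for the resulting function $g_r$. Since $r_0=r_1=0$, we have $g(y)=\mathbf 1\{y\ge q\}$ for $0\le y<2q$. Put $W=(2n+2)q$, and assume $W\le D/8$.

We write the inventory as $y=u+z$. The *address* $u$ does not depend on the key, while the *register* $z$ may. An *instruction* consists of three integers: an address $u$, a level $j$ and a constant $e$. It acts by

$$z\mapsto z-\big(g(u+z)-j\big)+e.$$

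It is *legal* at $z$ if $0\le u+z\le W$ and $g(u+z)\in\{j,j+1\}$. Table 1 lists the instructions we need. Each row follows directly from the definition of $g$.

| Instruction | Address | Level | Legal for | New register |
|---|---|---|---|---|
| Test$(\theta)$ | $q-\theta$ | $0$ | $\theta-q\le z<\theta+q$ | $z-\mathbf 1\{z\ge\theta\}+e$ |
| Read$(\lambda,z_0)$ | $jq+1-z_0$ | $j$ | $z_0\le z\le z_0+q-2$ | $z-\lambda+e$ |
| Mask$(\lambda)$ | $jq$ | $j$ | $z\in\{0,1\}$ | $z(1-\lambda)+e$ |

*Table 1: The instructions. The literal $\lambda$ is stored in cell $j$, and $e=0$ unless stated otherwise.*

A *program* for $\phi:\{0,1\}^n\to\{0,1\}$ is a list of instructions that begins with Test$(1)$. For every key and every initial $z\in\{0,1\}$, all its instructions must be legal and the final register must equal $\phi(k)$. The first instruction erases the previous result, so programs can be run one after another.

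**Lemma 3.** *The following statements hold for every key. The moves in (a) and (b) can be computed in polynomial time without knowing the key.*

*(a) There are $q$ opening moves that take $y$ from $qD/2$ to $q-1$ while keeping it nonnegative.*

*(b) Each instruction of a program has a jump $x$, with $|x|\le3D/4$, that takes $y=u+z$ to $u'+z'$ in every run of the program. Here $z'$ is the new register and $u'$ is the next address, or $q-1$ after the last instruction. At most $W$ shares are traded.*

*(c) If $0\le y\le W$, a move with $|x|\le D/4$ causes no trade.*

After a program for $\phi$, the reference strategy therefore holds $h+\phi(k)$ shares, where

$$h=q-1-qD/2.$$

**Lemma 4.** *For every $q\ge2$, a conjunction of $K$ literals has a program of length $K+1$.*

Table 2 illustrates this lemma for $q=2$, $n=2$ and $D=96$. After three price moves, the strategy holds one extra share exactly when $k_1=k_2=1$.

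| Move $x_t$ | $k=00$ | $k=01$ | $k=10$ | $k=11$ |
|---|---|---|---|---|
| start | 1 | 1 | 1 | 1 |
| $-54$ | 7 | 7 | 7 | 7 |
| $-55$ | 10 | 10 | 11 | 11 |
| $+52$ | 1 | 1 | 1 | 2 |

*Table 2: The centered inventory $y_t$ during a program for $k_1\wedge k_2$.*

**How can one inventory evaluate a deeper circuit?** For a fixed rule, the update in (2) never increases the distance between two inventories. A stored value therefore cannot be rescaled to make room for another. Instead, we compute each input of a gate many times, until its contribution exceeds the range of the stored value. One Test then evaluates the gate. Computing the inputs again removes their contribution and leaves the stored value shifted by the output.

**Lemma 5.** *If $q>(B+2)^d$, every threshold circuit of depth at most $d$ and fan-in at most $B$ has a program of length at most $1+(2q)^d$. For constant $d$, the program can be constructed in polynomial time.*

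## 4 The Regret Bounds

### 4.1 Strategies with Unlimited Running Time

Multiplicative weights applies to the rounding rules much as it does to spreads.

**Theorem 6.** *Following any fixed rule gives regret at most $2qDT$. Multiplicative weights over all $N$ rules has inventory limit $qD$ and regret at most $qD\sqrt{2T\ln N}$.*

Since $\ln N=D\ln2$, the next bound matches the latter for fixed $q$ and long horizons.

**Theorem 7.** *If $T\ge D\ge64q$, every strategy with inventory limit $R$ satisfies*

$$reg(\mathcal A)\ge\frac{D}{91}\sqrt{\frac{TD}{q}}-2RD^2.$$

### 4.2 Efficient Strategies

Suppose we are given programs for $\phi_1,\dots,\phi_m$ and labels $\sigma_1,\dots,\sigma_m\in\{-1,1\}$. We run each program and then move the price in the direction of its label. A rule whose key correlates with the labels profits from these moves.

The jumps that execute the programs are predictable, and an adaptive strategy could earn far more from them than the rule earns from the labels. Algorithm 1 prevents this by hiding each jump in a sequence of fair lotteries. By Lemma 3(c), the other outcomes of a lottery leave the register unchanged.

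> **Algorithm 1: The price path**
>
> **Input:** The programs, the labels, and $q,D,T$.
>
> 1. Make the $q$ opening moves.
> 2. For $i=1,\dots,m$:
>    - For each instruction of program $i$, let $x$ be its jump. Write $-x$ as a sum of three integers of absolute value at most $D/4$. In each period, choose uniformly among four entries, namely $x$ and these three integers, and make the chosen move. Continue until the entry $x$ is chosen.
>    - Make the move $\sigma_iD/4$.
> 3. Cut the path off at period $T$, or extend it to period $T$ with zero moves.

**Lemma 8.** *Let $0<\alpha\le1$, let $\ell\ge1$ be an integer, and put $\Lambda=R\ell/\alpha$ and $m=\lfloor T/(10\ell)\rfloor$. Suppose that $\mathcal A$ has inventory limit $R$ and that*

$$D\ge\frac{8\ell W^2}{\alpha},\qquad T\ge(1280\Lambda)^2,\qquad reg(\mathcal A)\le\frac{\alpha DT}{320\,\ell}.$$

*Then there is a randomized test on $m$ labeled programs of length at most $\ell$ with the following properties. It uses $O(\Lambda)$ runs of $\mathcal A$ and polynomial additional time.*

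*(i) If some key satisfies $\sum_i\sigma_i\phi_i(k)\ge\alpha m$, it accepts with probability at least $0.9$.*

*(ii) If the labels are independent fair signs, independent of the programs, it accepts with probability $O(\Lambda^3/T)$.*

*Proof.* [Sketch] With random labels, the price after the opening is a martingale, so no strategy has a positive expected gain. With correlated labels, some rule earns about $\alpha Dm/4$ more than the constant position $h$. A strategy with low regret must earn much of this too. The test measures what $\mathcal A$ earns. □

**Fixed Risk Aversion.** Combining Lemmas 4 and 8 shows that efficient learning improves on the first bound of Theorem 6 by at most a constant factor.

**Theorem 9.** *Suppose Assumption A holds. Fix integers $q\ge2$, $c\ge1$ and $s>3c$. There is a $\kappa>0$, depending only on $s$, such that every efficient strategy with inventory limit $(qD)^c$ satisfies*

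$$reg(\mathcal A)\ge\kappa DT$$

*at horizon $T=D^s$ for infinitely many $D$.*

**Variable Risk Aversion.** When $q$ is part of the input, Lemma 5 lets us use a cryptographic assumption instead.

**Theorem 10.** *Suppose Assumption B holds, and fix $c\ge1$ and $\varepsilon>0$. No efficient strategy has inventory limit $(qD)^c$ and regret at most $(qD)^c\,T^{1-\varepsilon}$ for all $q$, $D$ and $T$.*

Enlarging the reference class can only increase regret. Theorems 7, 9 and 10 therefore hold for every class containing the rounding rules. Examples are all nondecreasing skews within one tick of $\gamma H$, and all tables that assign bid and ask offsets to inventory levels.

## 5 Conclusions

The rounding of a soft-constraint strategy can be learned with regret of order $\sqrt{T\ln N}$, and this rate is optimal for fixed $q$ and long horizons. Under either of two established assumptions, no efficient strategy with polynomially bounded inventory attains such a guarantee for all parameters. An efficient extension of the results of Xue, Du, and Xu to flexible skews must then restrict either the skews or the prices. Monotonicity and closeness to a known linear skew are not sufficient restrictions.

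Our price paths are worst-case constructions. They use a spread equal to the maximal price move and a price range that grows with the horizon. We have not treated spreads of a few ticks. It would also be interesting to know whether small independent noise in the prices, which would disturb the programs, restores efficient learning.

## Appendix: Proofs

### Proof of Lemma 2

Fix a move $x$ and let $\Phi_r(y)=y-\psi(x+g_r(y))$. On the integers, both $g_r$ and $\psi$ have increments in $\{0,1\}$. Hence $\Phi_r$ is nondecreasing.

At $y=qD/2$ we have $x+g_r(y)\ge-D/2$, so $\Phi_r(y)\le y$. Symmetrically, $\Phi_r(y)\ge y$ at $y=-qD/2$. The first bound follows by induction. It implies $|g_r(y_t)|\le D/2$, so at most $D$ shares are traded in a period.

For all $y'$, we have $g_r(y'+q)\ge\lfloor y'/q\rfloor+1\ge g_{r'}(y')$. Thus $y\le y'+q$ implies

$$\Phi_r(y)\le\Phi_r(y'+q)\le\Phi_{r'}(y')+q.$$

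Induction and symmetry give the second bound.

Rounding changes a number by less than one. Therefore $|y-y'|\le q$ implies $|g_r(y)-g_{r'}(y')|\le2$. The numbers of shares traded by the two rules then differ by at most 2, and their execution losses by at most $2D$. By (2), their gains differ by at most $qD+2D\le2qD$.

Finally, $y_{t-1}\ge0$ gives $|H_{t-1}|\le qD/2$. The loss in that period is at most $qD^2/2+D^2/2\le qD^2$. □

### Proof of Lemma 3

(a) For $W\le y\le qD/2$, the value $g(y)=\lfloor y/q\rfloor$ lies in $[0,D/2]$ and does not depend on the key. For $0\le v\le D/2$, the move $x=D/2+v-g(y)$ lies in $[0,D]$ and sells exactly $v$ shares. Use $v=D/2$ in the first $q-1$ periods and $v=D/2-q+1$ in period $q$. Before each of these moves, $y\ge D/2>W$. After the last, $y=q-1$.

(b) For the instruction $(u,j,e)$, put $v=u'-u+j+e$ and

$$x=\begin{cases}D/2-v&\text{if }v\le j,\\-D/2-v&\text{if }v\ge j+1.\end{cases}$$

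Legality gives $g(y)\in\{j,j+1\}$. Hence $g(y)-v$ is nonnegative in the first case and nonpositive in the second. In both cases $\psi(x+g(y))=g(y)-v$, and the new inventory is

$$u+z-g(u+z)+v=u'+z'.$$

The old inventory lies in $[0,W]$ by legality. So does the new one, either because the next instruction is legal or because it equals $q-1+\phi(k)$. Thus $|g(y)-v|\le W$. Since $0\le g(y)\le W$, we obtain $|v|\le2W\le D/4$ and $|x|\le3D/4$.

(c) We have $|x+g(y)|\le D/4+W\le D/2$, so $\psi$ vanishes. □

### Proof of Lemma 4

Test$(1)$ with $e=1$ maps both 0 and 1 to 1. Then apply Mask$(1-\lambda)$ for each literal $\lambda$ of the conjunction. Each such instruction multiplies the register by $\lambda$ and keeps it in $\{0,1\}$. □

### Proof of Lemma 5

We prove the following claim by induction on $d$.

*Let $\phi$ have depth at most $d$ and fan-in at most $B$. Let $I=\{z_0,\dots,z_0+w-1\}$, where $w(B+2)^d<q$. Then some list of at most $(2q)^d$ instructions is legal and maps $z$ to $z-\phi(k)$, for every $z\in I$ and every key.*

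The claim also provides a list that adds $\phi(k)$. To obtain it, subtract the complement of $\phi$ and increase the constant of the last instruction by one.

If $\phi$ is a literal, Read$(\phi,z_0)$ suffices because $w\le q-1$. Otherwise write $\phi=\mathbf 1\{\phi_1+\dots+\phi_p\ge\theta\}$ with $p\le B$. The interval

$$I'=\{z_0-1,\dots,z_0+w(B+1)-1\}$$

has at most $w(B+2)$ elements. The induction hypothesis therefore applies on $I'$ to each $\phi_i$ and its complement. Perform three steps.

1. Add each $\phi_i(k)$ a total of $w$ times. The register becomes $z+w\sum_i\phi_i(k)$.
2. Apply Test$(z_0+w\theta)$. The register is within $w(B+1)<q$ of this threshold, so the instruction is legal. Since $0\le z-z_0<w$, the register is at least the threshold exactly when $\sum_i\phi_i(k)\ge\theta$. This step thus subtracts $\phi(k)$.
3. Subtract each $\phi_i(k)$ a total of $w$ times. The register becomes $z-\phi(k)$.

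Each recursive call starts with the register in $I'$, so all calls are legal. The total length is at most $2wB(2q)^{d-1}+1\le(2q)^d$, which proves the claim.

The program applies Test$(1)$, which sets the register to 0, and then adds $\phi(k)$ using the claim with $I=\{0\}$. The recursion is explicit and takes polynomial time for constant $d$. □

### Proof of Theorem 6

The first statement follows by summing the gain bound of Lemma 2.

For the second, let $w_t$ be the weights on the rules for period $t$. At the end of period $t-1$, use a market order to reach the inventory $\sum_r w_t(r)H_{t-1}(r)$. Then post the $w_t$-average of the rules' limit orders. Every window contains the current price, so bids and offers do not cancel in this average. The gain is exactly $\sum_r w_t(r)\Delta V_t(r)$, and the inventory lies in $[-qD,0]$ by Lemma 2.

If the gains of $N$ experts lie in an interval of length $G$ in each period, suitably tuned multiplicative weights has regret at most $G\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Lemma 2 gives $G=2qD$. □

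### Proof of Theorem 7

Take $n=\lfloor D/(16q)\rfloor-1$. Then $W\le D/8$ and $n\ge D/(32q)$. Put $L=\lfloor(T-q-2n)/n\rfloor$. Since $T\ge D\ge2q+6n$, we have $L\ge T/(2n)$.

Make the opening moves. For each $i=1,\dots,n$, make the two jumps of the program for the literal $k_i$, followed by a block of $L$ independent fair moves $\pm D/4$. Finish with zero moves. This random path does not depend on the key.

Let $X_i$ be the sum of the signs in block $i$. By Lemma 3, the rule with key $k$ earns $(h+k_i)X_iD/4$ in that block. Choose $k_i=\mathbf 1\{X_i>0\}$ in hindsight. Khinchine's inequality gives $\mathbb E|X_i|\ge\sqrt{L/2}$. The expected gain of the chosen rule over all blocks is therefore

$$\frac D8\sum_{i=1}^n\mathbb E|X_i|\ge\frac D{16}\sqrt{nT}\ge\frac D{91}\sqrt{\frac{TD}q}.$$

The rule earns zero on the final zero moves. By (1), the expected gain of $\mathcal A$ over the blocks and the zero moves is at most zero.

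There remain $q+2n\le D$ periods. In each, $\mathcal A$ gains at most $RD$, and by Lemma 2 the rule loses at most $qD^2\le RD$. The claimed bound thus holds on average over the paths, and hence for some path. □

### Proof of Lemma 8

The hypotheses imply $W\le D/8$ and $m\ge T/(20\ell)\ge q$. They also give $W,q,|h|\le R\le\Lambda$.

In one trial, generate a path with Algorithm 1, run $\mathcal A$ on it with independent coins, and compute

$$Y=\sum_{t=q+1}^T(H^{\mathcal A}_{t-1}-h)\,x_t.$$

Each summand has absolute value at most $2RD$. Define

$$\tau=\frac{\alpha Dm}{32}\ge\frac{RDT}{640\Lambda}. \tag{3}$$

The test performs $\lceil15360\Lambda\rceil$ trials with fresh coins and accepts if $Y\ge\tau$ in at least one.

**Part (ii).** Condition on the programs and consider one trial. After the opening, every move is a lottery with mean zero, a fresh fair sign times $D/4$, or zero. It has conditional mean zero given the coins of $\mathcal A$, the earlier lottery outcomes and the labels already used. Thus $Y$ is a sum of martingale differences, and $\mathbb EY^2\le4R^2D^2T$. By (3) and Chebyshev's inequality,

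$$\Pr[Y\ge\tau]\le(1280\Lambda)^2/T.$$

A union bound over the trials proves (ii).

**Part (i).** Fix the programs, the labels and a key with $\sum_i\sigma_i\phi_i(k)\ge\alpha m$. Let $r$ be its rule.

Each instruction takes four periods in expectation. By Markov's inequality, all instructions together take at most $8m\ell$ periods with probability at least $1/2$. In that event all $m$ labels are used by period $q+8m\ell+m\le10m\ell\le T$.

Let $Z$ be the sum of $(H_{t-1}(r)-h)x_t$ over the lottery periods up to $T$. In these periods $|H_{t-1}(r)-h|=|y_{t-1}-(q-1)|\le W$, and $x_t$ has conditional mean zero. Hence $\mathbb EZ^2\le W^2D^2T$, and $|Z|\le2WD\sqrt T$ with probability at least $3/4$.

Both events hold with probability at least $1/4$. Fix an outcome of the lotteries for which they do. The rule loses at most $qRD$ during the opening, by Lemma 2. It has an execution loss of at most $W^2/2$ at each jump and makes no other trades after the opening. It holds $h+\phi_i(k)$ shares when label $i$ is used. By (2),

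$$V_T(r)\ge h(P_T-P_q)+\frac{\alpha Dm}4-2WD\sqrt T-\frac{m\ell W^2}2-qRD.$$

On the other hand, (1) gives $V_T^{\mathcal A}\le h(P_T-P_q)+Y+qRD$. Taking expectations over the coins of $\mathcal A$ alone,

$$\mathbb EY\ge8\tau-\big(2WD\sqrt T+2qRD\big)-\frac{m\ell W^2}2-reg(\mathcal A).$$

Each of the three subtracted terms is at most $2\tau$:

- The first is at most $4RD\sqrt T$, which is at most $RDT/(320\Lambda)\le2\tau$ because $\sqrt T\ge1280\Lambda$.
- The second is at most $\alpha Dm/16=2\tau$ by the hypothesis on $D$.
- The third is at most $\alpha DT/(320\ell)\le\alpha Dm/16=2\tau$.

Thus $\mathbb EY\ge2\tau$. Since $Y\le2RDT$, it follows that

$$\Pr[Y\ge\tau]\ge\frac{\tau}{2RDT}\ge\frac1{1280\Lambda}.$$

Including the randomness of the path, a trial succeeds with probability at least $1/(5120\Lambda)$. The trials are independent given the input, so all of them fail with probability at most $e^{-3}<0.1$. □

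### Proof of Theorem 9

Take $K$ from Assumption A with $p=3s+1$, and set

$$\ell=K+1,\qquad\alpha=2^{-K-2},\qquad\kappa=\frac{\alpha}{320\ell}.$$

Suppose that an efficient strategy with limit $R=(qD)^c$ has regret less than $\kappa DT$ at $T=D^s$ for all large $D$.

Given a formula with $n$ variables and $n^{3s+1}$ clauses, put $D=4n^3$ and $T=D^s$. Then $W=O(n)$ and $\Lambda=O(D^c)$, so $\Lambda^3/T\to0$. For large $n$, the hypotheses of Lemma 8 hold and $m\le n^{3s+1}$.

For each $i\le m$, draw a fair sign $\sigma_i$. If $\sigma_i=-1$, let $\phi_i$ be the negation of the $i$th clause of the formula. If $\sigma_i=1$, let $\phi_i$ be the negation of a fresh random clause. Each $\phi_i$ is a conjunction of $K$ literals. Construct its program by Lemma 4 and run the test of Lemma 8.

Suppose a key $k$ satisfies the formula. Then $\phi_i(k)=0$ whenever $\sigma_i=-1$. Hence $\sum_i\sigma_i\phi_i(k)$ is binomial with parameters $m$ and $2^{-K-1}=2\alpha$. It is at least $\alpha m$ with probability $1-o(1)$, so the test accepts with probability at least $0.9-o(1)$.

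Suppose instead that the formula is random. Conditional on the labels, the $\phi_i$ are independent uniformly random conjunctions. The labels are therefore independent of the programs, and the test accepts with overall probability $o(1)$. By Markov's inequality, it rejects with probability at least $3/4$ on a $1-o(1)$ fraction of formulas.

The procedure takes time polynomial in $n$, and the finitely many small values of $n$ can be handled by exhaustive search. This contradicts Assumption A. □

### Proof of Theorem 10

We may assume that $c$ is an integer. Let the functions in Assumption B have circuits of depth $d_0$ with at most $B_0=\mathrm{poly}(\nu)$ wires.

We first encode each such circuit as a key. After padding, it has $d_0$ layers of a common polynomial width, with the output at a fixed gate. For each layer, let $\chi_1,\chi_2,\dots$ list $B_0$ copies of every node of the preceding layer. Any gate of the layer can be written as

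$$\mathbf 1\Big\{\sum_i(e_i\wedge\chi_i)+\sum_{i=1}^{B_0+1}e'_i\ge B_0+1\Big\},$$

where the bits $e_i$ select its wires and the bits $e'_i$ select its threshold. Let $k$ consist of these bits for all gates, so its length $n$ is polynomial in $\nu$.

For a fixed input $\xi\in\{0,1\}^\nu$, the output is now a function $\phi_\xi(k)$ of the key. It has a threshold circuit of depth at most $d=2d_0$ and fan-in at most $B=\mathrm{poly}(\nu)$, constructible from $\xi$ in polynomial time. Every $F$ in the family has a key with $\phi_\xi(k)=F(\xi)$ for all $\xi$.

Suppose a strategy as in the theorem exists. Set

$$q=(B+2)^d+1,\quad \ell=1+(2q)^d,\quad \alpha=\tfrac14,\quad D=32\ell W^2,\quad R=(qD)^c.$$

All of these are polynomially bounded in $\nu$. Choose a polynomial $T=T(\nu)$ such that

$$T\ge\nu(1280\Lambda)^3\qquad\text{and}\qquad(qD)^c\,T^{-\varepsilon}\le\frac{\alpha D}{320\ell}.$$

The hypotheses of Lemma 8 then hold.

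Given an oracle $F$, query it at $m$ fixed distinct points $\xi_1,\dots,\xi_m$, which exist for large $\nu$. Accept if fewer than $m/4$ answers equal 1. Otherwise put $\sigma_i=2F(\xi_i)-1$, construct programs for the $\phi_{\xi_i}$ by Lemma 5, and run the test of Lemma 8.

If $F$ belongs to the family, its key satisfies

$$\sum_i\sigma_i\phi_{\xi_i}(k)=\big|\{i:F(\xi_i)=1\}\big|.$$

Either we accept immediately or Lemma 8(i) applies. The acceptance probability is thus at least $0.9$.

If $F$ is uniformly random, the labels are independent fair signs and the programs are fixed. Immediate acceptance has probability $o(1)$, and by Lemma 8(ii) the test accepts with probability $O(1/\nu)$.

This polynomial-time algorithm distinguishes the two cases with advantage $0.9-o(1)$, contradicting Assumption B. □
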